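# A Short Proof of the Learning Rates of Regularized Regression in Reproducing Kernel Banach Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of the error bound of Sheng and Ye for regularized least squares in a $q$-uniformly convex reproducing kernel Banach space (RKBS). One scalar inequality is written at the empirical minimizer and at the population minimizer, and the sum of the two is estimated by Hoeffding's inequality. The bound follows with better constants and under weaker assumptions.

## 1. Introduction

RKBSs were introduced in [1] to carry kernel methods beyond Hilbert spaces. Sheng and Ye [2] bounded the error of regularized regression in these spaces by a covering number and a $K$-functional.

Let $X$ be a compact metric space, $M>0$, and $\rho$ a Borel probability measure on $Z=X\times[-M,M]$ with marginal $\rho_X$ on $X$. Let $z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. For a Banach space $\mathcal B$ of functions on $X$ and numbers $\lambda>0$, $q>1$, the estimator is

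$$
f_z=\arg\min_{f\in\mathcal B}\Big(\frac1m\sum_{i=1}^m\big(y_i-f(x_i)\big)^2+\frac\lambda q\|f\|_{\mathcal B}^q\Big). \tag{1}
$$

Its target is the regression function $f_\rho(x)=\int y\,d\rho(y\mid x)$.

The proof in [2] writes the derivative of the risk as a $\mathcal B^*$-valued integral. The subdifferential sum rule then gives a representer formula, from which a robustness theorem in the dual norm is deduced. A compactness lemma, a uniform convergence theorem for an auxiliary class, and a lemma on the roots of an algebraic equation complete the argument.

The problem was taken up again in [3], whose text we have not seen. Recently Joseph and Rajan [4] extended the bound to inverse problems and $p$th power losses, through the same chain of lemmas as [2]. Combettes, Salzo, and Villa [5] prove consistency for more general penalties, using representer and sensitivity theorems together with probability in Banach spaces. The Hilbert space model for these arguments is in [6, Chapters 5 and 6]. Oracle inequalities of a different form, with rates that are minimax optimal in some cases, are given in [7].

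Our aim is to simplify the proof. We keep from [2] the comparison of $f_z$ with the population minimizer by means of uniform convexity, but we need none of the auxiliary results listed above. Expanding a square gives one scalar inequality, Lemma 4, which we use twice. Treating the two minimizers alike also gains a factor of two.

The devices themselves are classical. Lemma 4 is the usual variational inequality for a smooth function plus a convex one [8, Chapter II], sharpened by uniform convexity. Adding two such inequalities is the standard way to compare solutions [9], and a related argument appears in learning theory in [10]. The use of a finite net is as in [11].

Section 2 states the results. Section 3 bounds the sample error, and Section 4 reads off the learning rates.

We write $E_\mu$ for integration against a probability measure $\mu$ on $Z$, and $E_z$ for the sample average. Inside these, a function $f$ on $X$ stands for $f(x)$. We put $\Omega(f)=(\lambda/q)\|f\|_{\mathcal B}^q$.

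## 2. Notions and Results

**2.1. The RKBSs.** We assume only that $\mathcal B$ is a reflexive Banach space of Borel functions on $X$ and that, for some $k>0$,

$$
\|f\|_\infty\le k\|f\|_{\mathcal B},\qquad f\in\mathcal B. \tag{2}
$$

The spaces of [2, Theorem 3] have these properties. They are reflexive by definition, and $f(x)=\langle f,K(\cdot,x)\rangle_{\mathcal B}$, where $x\mapsto K(\cdot,x)\in\mathcal B^*$ is continuous and bounded in norm by $k$.

**2.2. The Uniform Convexity.** A functional $j\in\mathcal B^*$ is a subgradient of $\frac1q\|\cdot\|_{\mathcal B}^q$ at $g$ if

$$
\tfrac1q\big(\|f\|_{\mathcal B}^q-\|g\|_{\mathcal B}^q\big)\ge j(f-g)\qquad\text{for all } f\in\mathcal B. \tag{3}
$$

We say that $\mathcal B$ is $q$-uniformly convex with constant $c_q>0$ if, for every $g$ and $j$, (3) implies

$$
\tfrac1q\big(\|f\|_{\mathcal B}^q-\|g\|_{\mathcal B}^q\big)\ge j(f-g)+c_q\|f-g\|_{\mathcal B}^q\qquad\text{for all } f\in\mathcal B. \tag{4}
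$$

This is inequality (14) of [2], which defines the constant $c_q$ in the theorem to be proved. By [12], such a constant exists exactly when the modulus of convexity is of power type $q$.

A continuous, strictly convex, coercive function on a reflexive Banach space has a unique minimizer [8, Chapter II, Proposition 1.2]. Hence $f_z$ is well defined, and so is

$$
f^{(\rho)}=\arg\min_{f\in\mathcal B}\big(E_\rho[(y-f)^2]+\Omega(f)\big).
$$

**2.3. Main Results.** Let $\mathcal B_1$ be the closed unit ball of $\mathcal B$. Let $\mathcal N(\mathcal B_1,\eta)$ be the least number of Borel functions $v_1,\dots,v_N$ such that every $u\in\mathcal B_1$ satisfies $\|u-v_l\|_\infty\le\eta$ for some $l$. By (2), we may truncate the $v_l$ so that $\|v_l\|_\infty\le k$. The uniform metric is the one used in [2, Lemma 9 and (58)]. Requiring the centers to lie in $\mathcal B_1$ can only increase $\mathcal N$, so our results also hold with that convention.

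As in [2], put

$$
D=D_q\Big(f_\rho,\frac\lambda q\Big)=\inf_{f\in\mathcal B}\big(\|f-f_\rho\|_{L^2(\rho_X)}^2+\Omega(f)\big),\qquad
\gamma_q=M+k\Big(\frac{qD}{\lambda}\Big)^{1/q}.
$$

**Theorem 1.** *Let $\mathcal B$ be as in Section 2.1 and $q$-uniformly convex with constant $c_q$. For every $\varepsilon>0$, the inequality*

$$
\|f_z-f_\rho\|_{L^2(\rho_X)}\le k\varepsilon+\sqrt D
$$

*holds with probability at least*

$$
1-\mathcal N\Big(\mathcal B_1,\frac{\lambda c_q\varepsilon^{q-1}}{4\gamma_q}\Big)\exp\Big(-\frac{m\lambda^2c_q^2\varepsilon^{2(q-1)}}{8k^2\gamma_q^2}\Big). \tag{5}
$$

**Theorem 2.** *Assume in addition that $\log\mathcal N(\mathcal B_1,\eta)\le c_s\eta^{-s}$ for all $\eta>0$, where $s\ge0$ and $c_s>0$. For $\delta\in(0,1)$, let*

$$
\eta_\delta=\max\Big\{\Big(\frac{k^2\log(1/\delta)}m\Big)^{1/2},\ \Big(\frac{k^2c_s}m\Big)^{1/(2+s)}\Big\}.
$$

*Then, with probability at least $1-\delta$,*

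$$
\|f_z-f_\rho\|_{L^2(\rho_X)}\le k\Big(\frac{4\gamma_q\eta_\delta}{\lambda c_q}\Big)^{1/(q-1)}+\sqrt D. \tag{6}
$$

The following remarks compare these statements with [2]. They are not used in the proofs.

(i) The main theorem, [2, Theorem 3], is Theorem 1 with $2\mathcal N$, $8$, and $32$ in place of $\mathcal N$, $4$, and $8$ in (5). Each of these changes lowers (5). Theorem 1 therefore contains it for all values of the parameters.

(ii) The bound printed in [2, Theorem 4] can be written as

$$
k\Big(\frac{8\gamma_q}{\lambda c_q}\Big)^{\frac1{q-1}}\Big[\Big(\frac{\log(2/\delta)}m\Big)^{\frac1{2(q-1)}}+\Big(\frac{c_s}m\Big)^{\frac1{(2+s)(q-1)}}\Big]+\sqrt D. \tag{7}
$$

For $k\le2$ it follows from (6) as it stands. For $k>2$ it follows once its first term is multiplied by $(k/2)^{1/(q-1)}$. The discrepancy arises because the factor $k^2$ in [2, (16)] is missing from [2, (74)].

(iii) Some correction of (7) is necessary for large $k$. Let $X$ be one point and $\mathcal B=\mathbb R$ with $\|f\|_{\mathcal B}=|f|/k$. We may take $q=2$, $c_q=1/2$, $s=1$, and $c_s=k$. Let $M=1$, let $y=\pm1$ with equal probabilities, and let $\lambda=2k^2$. Then $f_\rho=0$, $D=0$, $\gamma_q=1$, and $f_z=\frac1{2m}\sum_i y_i$. For odd $m$ the error is at least $1/(2m)$ almost surely. However, (7) equals

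$$
\frac8k\Big[\Big(\frac{\log(2/\delta)}m\Big)^{1/2}+\Big(\frac km\Big)^{1/3}\Big],
$$

which tends to $0$ as $k\to\infty$.

## 3. Sample Error

Both theorems come from the following estimate.

**Theorem 3.** *Under the assumptions of Theorem 1, for every $\eta>0$, with probability at least $1-\mathcal N(\mathcal B_1,\eta)e^{-2m\eta^2/k^2}$,*

$$
\lambda c_q\|f_z-f^{(\rho)}\|_{\mathcal B}^{q-1}\le4\gamma_q\eta. \tag{8}
$$

The proof uses one deterministic and one probabilistic inequality.

**Lemma 4.** *Let $\mu$ be a Borel probability measure on $Z$, and let $g$ minimize $E_\mu[(y-f)^2]+\Omega(f)$ over $f\in\mathcal B$. Then, for all $f\in\mathcal B$,*

$$
\Omega(f)-\Omega(g)\ge2E_\mu[(y-g)(f-g)]+\lambda c_q\|f-g\|_{\mathcal B}^q. \tag{9}
$$

*Proof.* Compare $g$ with $g+t(f-g)$, where $0<t\le1$. Minimality of $g$ and convexity of $\Omega$ give

$$
0\le-2tE_\mu[(y-g)(f-g)]+t^2E_\mu[(f-g)^2]+t\big(\Omega(f)-\Omega(g)\big).
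$$

Divide by $\lambda t$ and let $t\to0$. The result is (3) for the linear functional $j(v)=(2/\lambda)E_\mu[(y-g)v]$, which is bounded by (2). Hence (4) holds, and multiplying it by $\lambda$ gives (9). $\square$

**Lemma 5** (Hoeffding [13]). *If $\xi$ is a Borel function on $Z$ with $|\xi|\le b$, then for every $t>0$,*

$$
\operatorname{Prob}\{E_z[\xi]-E_\rho[\xi]>t\}\le e^{-mt^2/(2b^2)}.
$$

*Proof of Theorem 3.* Write $g=f^{(\rho)}$, $h=f_z-g$, and $r=y-g(x)$. Since $y-f_\rho(x)$ has conditional mean zero, $E_\rho[(y-f)^2]$ and $\|f-f_\rho\|_{L^2(\rho_X)}^2$ differ by a constant independent of $f$. Thus $g$ attains the infimum defining $D$, and so

$$
\|g-f_\rho\|_{L^2(\rho_X)}\le\sqrt D,\qquad |r|\le M+k\|g\|_{\mathcal B}\le\gamma_q. \tag{10}
$$

Apply Lemma 4 first to $\rho$, whose minimizer is $g$, and then to the empirical measure, whose minimizer is $f_z$. Since $y-f_z=r-h$, we get

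$$
\begin{aligned}
\Omega(f_z)-\Omega(g)&\ge 2E_\rho[rh]+\lambda c_q\|h\|_{\mathcal B}^q,\\
\Omega(g)-\Omega(f_z)&\ge-2E_z[rh]+2E_z[h^2]+\lambda c_q\|h\|_{\mathcal B}^q.
\end{aligned}
$$

Add these and discard $E_z[h^2]\ge0$. In terms of the linear functional $L(v)=E_z[rv]-E_\rho[rv]$, this gives

$$
\lambda c_q\|h\|_{\mathcal B}^q\le L(h). \tag{11}
$$

We may assume that $N=\mathcal N(\mathcal B_1,\eta)$ is finite. Take centers $v_1,\dots,v_N$ as in Section 2.3. The functions $rv_l$ do not depend on the sample and are bounded by $k\gamma_q$. By Lemma 5, with probability at least $1-Ne^{-2m\eta^2/k^2}$ we have $L(v_l)\le2\gamma_q\eta$ for every $l$.

Fix such a sample. If $h=0$, then (8) is clear. Otherwise choose $v_l$ within $\eta$ of $u=h/\|h\|_{\mathcal B}$. Then $|r(u-v_l)|\le\gamma_q\eta$, and (11) yields

$$
\lambda c_q\|h\|_{\mathcal B}^{q-1}\le L(u)=L(v_l)+L(u-v_l)\le2\gamma_q\eta+2\gamma_q\eta.\qquad\square
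$$

## 4. Learning Rates

*Proof of Theorem 1.* Whenever (8) holds, the triangle inequality, (2), and (10) give

$$
\|f_z-f_\rho\|_{L^2(\rho_X)}\le k\|f_z-f^{(\rho)}\|_{\mathcal B}+\sqrt D\le k\Big(\frac{4\gamma_q\eta}{\lambda c_q}\Big)^{1/(q-1)}+\sqrt D. \tag{12}
$$

Take $\eta=\lambda c_q\varepsilon^{q-1}/(4\gamma_q)$. The right side becomes $k\varepsilon+\sqrt D$, and the probability in Theorem 3 becomes (5). $\square$

*Proof of Theorem 2.* Take $\eta=\eta_\delta$, so that (12) becomes (6). By the definition of $\eta_\delta$,

$$
\frac{m\eta^2}{k^2}\ge\log\frac1\delta
\qquad\text{and}\qquad
\frac{m\eta^2}{k^2}\ge c_s\eta^{-s}\ge\log\mathcal N(\mathcal B_1,\eta).
$$

Adding these shows that $\mathcal N(\mathcal B_1,\eta)e^{-2m\eta^2/k^2}\le\delta$. $\square$
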